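\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\T}{\overline{T}}
\newcommand{\Topt}{\overline{T}_{\mathrm{opt}}}
\newcommand{\Tfull}{\overline{T}_{\mathrm{full}}}
\newcommand{\E}{\operatorname{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{The Square-Root Law for Foraging with Small Sensors from a Union Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that targets appear in a compact convex planar region of area $A$ according to a Poisson process, whose spatial density $\varphi$ is continuous almost everywhere and lies between two positive constants. A team of $m$ agents of speed $v$ must find the targets with sensors of radius $r$ and visit them. Enright and Frazzoli showed that, for a fixed arrival rate and $r\to0^+$, the least long-run mean waiting time is asymptotic to $(\int\sqrt\varphi)^2/(4mvr)$, or to $A/(4mvr)$ if the mean wait may not depend on location. We give a simpler proof. Both lower bounds come from one union bound, which is valid for every $r$ and uses no visit frequencies, convexity or optimization. Both upper bounds come from one counting estimate. We also show by simulation that, for fixed $r$ and agents that communicate, limited sensing does not change the leading order of the optimal waiting time in heavy load.
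\end{abstract}

\section{Introduction}

Patrolling robots, inspectors and broadcast servers all divide their attention among places where demands accumulate at different rates. A recurring answer, known in broadcast scheduling from the work of Ammar and Wong~\cite{AW}, is to attend to each place at a frequency proportional to the square root of its rate.

We study this law for the Dynamic Traveling Repairman Problem (DTRP)~\cite{BvR91,BvR93} with limited sensing. Enright and Frazzoli~\cite{EF}, extending their single-agent work with Huynh~\cite{HEF}, found the optimal system time of this problem for small sensing radius. Their main theorem is a pair of lower bounds~\cite[Thm.~2]{EF}, which they match with sweeping policies~\cite[Thms.~5, 7, 10, 11]{EF}.

Their lower bound takes four steps. The wait at a point is expressed through the second moment of the gaps between visits. The variance is discarded, leaving a visit frequency. The frequencies are subjected to a budget. Finally, an infinite-dimensional convex program is solved by Lagrange duality. The simplest proofs we know of comparable bounds concern the age of information at finitely many sites; see Kadota and coworkers~\cite{Kadota}, Tripathi, Talak and Modiano~\cite{TTM}, and Banerjee, Bhattacharjee and Sinha~\cite{BBS}. The proof in~\cite{BBS}, for instance, has the same four steps, with the Cauchy--Schwarz inequality in place of duality.

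Our starting point is instead that a short wait is unlikely, because little area can be searched in a short time. This is the classical argument for a uniformly hidden object in a search game; see Gal~\cite{Gal}. Linear bounds on the distribution function of the wait or age at a single site also appear in Kempe, Schulman and Tamuz~\cite[Prop.~2.1]{KST} and in Li, \.Ince and Uysal~\cite[Lemma~3]{LIU}. The step we add is to draw the location from a density $\psi$ and to \emph{multiply the elapsed time by that same density}. The density then cancels, and it no longer matters how the agents distribute their effort.

This paper makes three contributions. 1) We derive both lower bounds of~\cite{EF} from this cancellation, with explicit errors, for all policies, including those that react to the targets they find. 2) We prove that the bounds are attained at every fixed arrival rate. The sweeping policies are those of~\cite{EF}, but one estimate covers all of them, and stability is proved rather than assumed. 3) As a complement, we show that communicating agents with any fixed sensing radius match the full-information optimum to leading order in heavy load, whatever its value is. No result of~\cite{EF} is used.

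Sec.~\ref{sec:setup} gives the model. Sec.~\ref{sec:lb} contains the proof of the lower bounds, and Sec.~\ref{sec:alg} shows that they are tight. Sec.~\ref{sec:heavy} treats heavy load, and Sec.~\ref{sec:con} concludes.

\section{Problem Formulation and Previous Results}
\label{sec:setup}

The environment $\Q\subset\mathbb{R}^2$ is compact and convex, with area $A>0$. From time $0$, targets appear as a Poisson process of intensity $\lambda\varphi(q)\,dq\,dt$. The probability density $\varphi$ satisfies $0<\underline\varphi\le\varphi\le\overline\varphi<\infty$ and is continuous almost everywhere. This includes both the Lipschitz and the piecewise uniform densities of~\cite{EF}. We write
\[
\varphi(\Ss)=\int_\Ss\varphi(q)\,dq,\qquad Z=\int_\Q\sqrt{\varphi(q)}\,dq .
\]

There are $m$ agents, moving in $\Q$ with speed at most $v$. A point is \emph{sensed} when it is within distance $r$ of an agent, and a target is \emph{served} when an agent reaches it. A \emph{policy} is any measurable, possibly randomized rule that chooses the motion from what the team has sensed so far.

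Let $\D(t)$ be the set of targets outstanding at time $t$. For a bounded measurable weight $g\ge0$, put
\[
\T[g]=\limsup_{H\to\infty}\frac1{\lambda H}\int_0^H\E\sum_{q\in\D(t)}g(q)\,dt .
\]
The \emph{system time} is $\T=\T[1]$. By Little's formula, which is part of the formulation in~\cite{EF}, this is the long-run mean wait of a target. Likewise $\T[\mathbf 1_\Ss]/\varphi(\Ss)$ is the mean wait in $\Ss$. Steady-state limits are assumed to exist in~\cite{EF}. We work throughout with the time averages above, which equal those limits whenever they exist.

A policy is \emph{stabilizing} if it eventually serves every target and $\T<\infty$. It is \emph{spatially unbiased} if $\T[\mathbf 1_\Ss]=\varphi(\Ss)\T$ for all measurable $\Ss$. Since $\T[\cdot]$ is monotone and sublinear, approximating $g$ from above by simple functions gives
\begin{equation}\label{eq:unb}
\T[g]\le\T\int_\Q g\varphi\,dq\quad\text{for unbiased policies.}
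\end{equation}
The \emph{spatially biased} class carries no such constraint. In either class, $\Topt$ is the infimum of $\T$ over stabilizing policies. The result of~\cite{EF} to be proved is that, for fixed $\lambda$,
\begin{equation}\label{eq:main}
\lim_{r\to0^+}r\,\Topt=
\begin{cases}
A/(4mv)&\text{(unbiased)},\\
Z^2/(4mv)&\text{(biased)}.
\end{cases}
\end{equation}

We use two standard facts. First, the points within distance $r$ of a curve of length $\ell$ cover an area of at most $2r\ell+\pi r^2$. Indeed, each edge of a polygonal curve adds at most $2r$ times its length to the disk around its starting point, and the general case follows by inscribing polygons. So the area sensed in one unit of time is at most
\[
c=m(2vr+\pi r^2).
\]
Second, we use the Mecke formula~\cite[Thm.~4.1]{LP}. For a Poisson process $\PP$ with diffuse $\sigma$-finite intensity $\mu$, and measurable $F\ge0$,
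\begin{equation}\label{eq:mecke}
\E\sum_{z\in\PP}F(z,\PP)=\int\E F(z,\PP\cup\{z\})\,\mu(dz).
\end{equation}

\section{Lower Bounds on the Optimal System Time}
\label{sec:lb}

Let the \emph{age} $a(q,t)$ be the time since $q$ was last sensed, with $a(q,t)=t$ if it has not been sensed by time $t$. The following lemma is deterministic.

\begin{lemma}\label{lem:age}
Let $\psi$ be a probability density on $\Q$ with $0<\psi\le\overline\psi$. For any motion of the agents and any integer $H\ge1$,
\[
\frac1H\int_0^H\!\!\int_\Q\psi(q)^2a(q,t)\,dq\,dt\ \ge\ \frac1{2c}-\overline\psi-\frac{A}{2c^2H}.
\]
\end{lemma}

\begin{proof}
Draw $q$ from $\psi$ and, independently, $t$ uniformly from $[0,H]$. The left side is the mean of $X=\psi(q)\,a(q,t)$.

Let $\Ss_k\subseteq\Q$ be the set sensed during $[k-1,k]$; its area is at most $c$. If $a(q,t)\le s$, then either $t\le s$, or $q\in\Ss_k$ and $t\in[k-1,k+s]$ for some $k\le H$. For fixed $q$, these times have total length at most
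\[
s+(1+s)\sum_{k=1}^H\mathbf 1_{\Ss_k}(q).
\]
Set $s=x/\psi(q)$, multiply by $\psi(q)/H$, and integrate over $q$:
\begin{align*}
\Pr[X\le x]&\le\frac{Ax}H+\frac1H\sum_{k=1}^H\int_{\Ss_k}\bigl(\psi(q)+x\bigr)\,dq\\
&\le\frac{Ax}H+c\,\overline\psi+cx .
\end{align*}
The claim follows from $\E X\ge\int_0^{1/c}(1-\Pr[X\le x])\,dx$.
\end{proof}

\begin{theorem}\label{thm:lb}
For all $r>0$ and $\lambda>0$, every policy satisfies
\[
\T\ge\frac{Z^2}{2c}-Z\sqrt{\overline\varphi},
\]
and every spatially unbiased policy satisfies
\[
\T\ge\frac A{2c}-1 .
\]
In particular, in each class $\liminf_{r\to0^+}r\,\Topt$ is at least the right side of \eqref{eq:main}.
\end{theorem}

\begin{proof}
Take a run of the policy, and insert one more target at $q$, born at any time in $(t-a(q,t),\,t)$. The agents cannot react to it before sensing it. Their motion up to time $t$ is therefore unchanged, and the new target is outstanding at time $t$. By \eqref{eq:mecke},
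\[
\E\sum_{q\in\D(t)}g(q)\ \ge\ \lambda\,\E\int_\Q g(q)\varphi(q)\,a(q,t)\,dq .
\]
Take $g=\psi^2/\varphi$ and apply Lemma~\ref{lem:age} to each run:
\begin{equation}\label{eq:master}
\T[\psi^2/\varphi]\ \ge\ \frac1{2c}-\overline\psi .
\end{equation}
For $\psi=\sqrt\varphi/Z$, the left side is $\T/Z^2$. For $\psi=1/A$ and an unbiased policy, it is at most $\T/A$ by \eqref{eq:unb}. These are the two bounds. They do not depend on the policy, and $c/r\to2mv$ as $r\to0^+$.
\end{proof}

This proves~\cite[Thm.~2]{EF}. The square root appears because $\psi$ is used twice, once to draw the location and once to rescale the age, and the product must be proportional to $\varphi$.

\section{Algorithms and Policies for Small Sensing Radius}
\label{sec:alg}

In this section $\lambda$ is fixed, and $O(\cdot)$ refers to $r\to0^+$. We first bound the system time of any policy that follows fixed routes, and then specify the routes.

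In a \emph{route policy}, every point $q$ is assigned to an agent, and every agent follows a prescribed route. The agent's \emph{route time} runs only while it is following the route. Certain route times, at which the agent is within distance $r$ of $q$, are designated as \emph{passes} of $q$. If a target is waiting at $q$ at a pass, the agent makes a \emph{detour} to it and back, lasting at most $b=2r/v$.

The next proof adapts the usual mean-value argument for queues with Poisson arrivals~\cite{Wolff}.

\begin{proposition}\label{prop:route}
Suppose that the passes of each $q$ cut the route time axis $[0,\infty)$ into intervals of length at most $\tau(q)\le\overline\tau$, and that $\rho=\lambda b<1$. Then the route policy is stabilizing, and for $0\le g\le1$,
\[
\T[g]\le\frac12\int_\Q g\varphi\tau\,dq+\frac{2\rho\overline\tau+b}{1-\rho}.
\]
\end{proposition}

\begin{proof}
Call a target \emph{present} from its birth to the end of its detour. Let $\lambda H\,W_g$ be the expected total time that targets are present during $[0,H]$, each weighted by $g$. Note that $W_g\le H$. We split this time according to what the target's agent is doing.

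\emph{On the route.} A target born at $(q,t)$ is present for the route time $R(q,t)\le\overline\tau$ that remains until the next pass of $q$. Consider $\int_0^HR(q,t)\,dt$. An interval of route time of length $\ell$ between passes contributes at most $\ell^2/2\le\ell\,\tau(q)/2$. Detours occupy an expected time of at most $\rho H$. Hence
\[
\E\int_0^HR(q,t)\,dt\le(H+\overline\tau)\frac{\tau(q)}2+\rho H\overline\tau .
\]
By \eqref{eq:mecke}, integrating against $\lambda g\varphi$ bounds this part of the time.

\emph{On a detour.} Each target spends at most $b$ in its own detour. Of two targets that are present together, only the one served first can delay the other, and by at most $b$. Count each such pair at the birth of its younger member. By \eqref{eq:mecke}, the expected number of pairs up to time $H$ is $\lambda\cdot\lambda HW_1$.

Adding the two parts and dividing by $\lambda H$,
\[
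W_g\le\Bigl(1+\frac{\overline\tau}H\Bigr)\frac12\int_\Q g\varphi\tau\,dq+\rho\overline\tau+b+\rho W_1 .
\]
Taking $g=1$ gives $\limsup_H W_1\le(\overline\tau/2+\rho\overline\tau+b)/(1-\rho)$, and substituting this back gives the bound. Finally, since $\rho<1$, route time tends to infinity almost surely, so every target is served.
\end{proof}

\subsection*{TILE-SWEEP}

The following routes are due to~\cite{HEF,EF}. To \emph{sweep} a convex set $\Ss$, cut it into horizontal strips of height $2r$. Enclose each strip in the shortest rectangle of that height, and traverse the midlines of the rectangles at speed $v$ in alternating directions. A point is passed when the agent reaches its abscissa on the midline of its strip. Where this path leaves $\Q$, use its nearest-point projection onto $\Q$, which increases neither the speed nor the distance to any point of $\Q$.

The rectangles do not overlap and lie within distance $2r$ of $\Ss$, so their total area is $\operatorname{Area}(\Ss)+O(r)$. By convexity, the abscissas of their left ends change direction at most once, and so do those of their right ends. The links between midlines thus have total length $O(1)$. A sweep therefore takes route time $\operatorname{Area}(\Ss)/(2vr)+O(1)$.

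The full routes are built as follows, with all partitions independent of $r$.
\begin{itemize}
\item Divide $\Q$ by parallel lines into regions $\V_1,\dots,\V_m$, one for each agent.
\item Divide each region into finitely many convex \emph{cells}, and each cell into convex \emph{tiles} of equal area. Let $K(q)$ be the number of tiles in the cell containing $q$.
\item Each agent visits its cells in cyclic order. On each visit it sweeps one tile, taking the tiles of that cell in cyclic order.
\end{itemize}

Between consecutive passes of $q\in\V_i$, agent $i$ performs $K(q)$ sweeps in each of its cells, if the two partial sweeps of the tile of $q$ are counted as one. The first pass takes no longer, up to $O(1)$. One tile from each cell makes up the area $\int_{\V_i}1/K$, so we may take
\[
\tau(q)=\frac{K(q)}{2vr}\int_{\V_i}\frac1K+O(1).
\]
Here $\overline\tau=O(1/r)$ and $\rho=O(r)$. Proposition~\ref{prop:route} then gives, for each bounded $g\ge0$,
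\begin{equation}\label{eq:tile}
\T[g]\le\frac1{4vr}\sum_{i=1}^m\Bigl(\int_{\V_i}g\varphi K\Bigr)\Bigl(\int_{\V_i}\frac1K\Bigr)+O(1).
\end{equation}

\subsection{The Unbiased Policy}

Take regions of equal area, each consisting of one tile. This is the Unbiased Region Sweep (URS) policy of~\cite{EF}.

\begin{theorem}\label{thm:urs}
For fixed $\lambda$ and $r\to0^+$, both the system time of URS and the optimal system time over spatially unbiased policies equal $A/(4mvr)+O(1)$.
\end{theorem}

\begin{proof}
Let $B=A/(4mvr)$. For URS, \eqref{eq:tile} reads $\T[g]\le B\int g\varphi+O(1)$, so $\T\le B+O(1)$. Combining the same estimate with \eqref{eq:master} for $\psi=1/A$,
\begin{align*}
\T&\ge\T[\overline\varphi/\varphi]-\T[\overline\varphi/\varphi-1]\\
&\ge\overline\varphi AB-(\overline\varphi A-1)B-O(1)=B-O(1).
\end{align*}

In view of Theorem~\ref{thm:lb}, it remains to make URS exactly unbiased at a cost of $O(1)$. Add pauses so that all agents have the same lap time $P=2B+O(1)$, and view each lap as a circle of length $P$. The points passed in an arc of length $\ell$ have area at most $2vr\ell$. Targets therefore appear on the circle with intensity at most $2vr\lambda\overline\varphi$. Make three changes:
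\begin{itemize}
\item Each agent simulates fictitious Poisson targets that raise the intensity to exactly this constant.
\item Every detour, real or fictitious, lasts exactly $b$, and the target is reached halfway through it.
\item At time $\operatorname{diam}(\Q)/v$, each agent starts from a uniformly random point of its circle.
\end{itemize}
The law of the system is now invariant under rotations of each circle, and is the same for all agents. The wait of a target born at a given time thus has a law independent of its location, and the policy is unbiased by \eqref{eq:mecke}. The total arrival rate is $2vr\lambda\overline\varphi\,mP=O(1)$. The proof of Proposition~\ref{prop:route}, applied to all targets with weight zero on the fictitious ones, gives $\T\le P/2+O(1)=B+O(1)$.
\end{proof}

\subsection{The Biased Policy}

Take regions with $\int_{\V_i}\sqrt\varphi=Z/m$. Choose an integer $N$ and a point $q_C$ in each cell $C$, and give that cell $\lceil N/\sqrt{\varphi(q_C)}\rceil$ tiles. When $\varphi$ is constant on each cell, this is the Biased Tile Sweep (BTS) policy of~\cite{EF}.

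\begin{theorem}\label{thm:bts}
Fix $\lambda$ and $\epsilon>0$. If $N$ is large enough, and either the cells are small enough or $\varphi$ is constant on each of them, then
\[
\limsup_{r\to0^+}r\,\T\le(1+\epsilon)\frac{Z^2}{4mv}.
\]
\end{theorem}

\begin{proof}
Let $N\to\infty$ and, in the first case, let the cell diameters tend to zero. Then $K/N\to1/\sqrt\varphi$ almost everywhere, while staying between two positive constants. By dominated convergence, the sum in \eqref{eq:tile} with $g=1$ tends to $\sum_i(\int_{\V_i}\sqrt\varphi)^2=Z^2/m$.
\end{proof}

Theorems~\ref{thm:lb}, \ref{thm:urs} and~\ref{thm:bts} prove \eqref{eq:main}. They also give the asymptotic optimality of URS and BTS for any number of agents. For BTS, as in~\cite{EF}, the number of tiles is taken large.

\section{Heavy Load and Full Information}
\label{sec:heavy}

A further conclusion of~\cite{EF} is that limited sensing costs nothing to leading order as $\lambda\to\infty$. It is reached there by analyzing traveling salesman tours on tiles and comparing with a lower bound quoted from~\cite{Xu}. It can also be seen directly, since an occasional sweep lets the team imitate any policy. Let $\Tfull$ be the optimal system time when targets are known from birth.

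\begin{theorem}\label{thm:heavy}
Fix $r>0$, and allow the agents to communicate and randomize. In each of the two classes, $\Topt/\lambda$ and $\Tfull/\lambda$ have the same lower limit and the same upper limit as $\lambda\to\infty$.
\end{theorem}

\begin{proof}
Clearly $\Tfull\le\Topt$. For the converse, fix $\eta>0$ and a stabilizing full-information policy $\Pi$ for the rate $(1+\eta)\lambda$.

Fix a closed sweep of $\Q$, and choose once a starting point on it, uniformly in route time. In a \emph{survey}, one agent goes to this point, begins the sweep after a fixed delay, records each new target at its pass, and returns. The other agents stand still. Pad the survey to a fixed duration $L$, independent of $\lambda$. Alternate surveys with \emph{working periods} of length $L/\eta$, beginning with a working period whose length is uniform on $[0,L/\eta]$.

Each point is passed with period $\Delta=L+L/\eta$. Successive surveys after the first thus record independent Poisson samples of intensity $\lambda\Delta\varphi$. \emph{Release} each recorded target at an independent uniform time in the next working period. Use finitely many fictitious targets to supply the initial working period and to bring the first sample up to this intensity. With the surveys cut out of the time axis, the releases form a Poisson process of intensity $(1+\eta)\lambda\varphi$, independent of the two initial random choices. Run $\Pi$ on this process.

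Because the starting point is uniform, the long-run mean time from birth to release is a constant $C\le2\Delta$, independent of location. Because the first working period is uniform, the surveys interrupt $\Pi$ on an independent, uniformly shifted grid of times. They therefore leave unchanged the long-run mean number of released targets outstanding in any set. The fictitious targets are eventually served and do not affect this mean. Dividing by $\lambda$,
\[
\T[\mathbf 1_\Ss]=(1+\eta)\,\T_\Pi[\mathbf 1_\Ss]+C\varphi(\Ss).
\]
So the new policy is stabilizing, and it is unbiased if $\Pi$ is. In either class,
\[
\Topt(\lambda)\le(1+\eta)\,\Tfull\bigl((1+\eta)\lambda\bigr)+2\Delta .
\]
Divide by $\lambda$, let $\lambda\to\infty$, and then let $\eta\to0$.
\end{proof}

The explicit heavy-load formulas in~\cite{EF} are the full-information values quoted there from~\cite{BvR93,Xu}. Theorem~\ref{thm:heavy} transfers any such value to limited sensing. We neither use nor verify those values, and we make no claim about the two tour-based policies of~\cite{EF}.

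\section{Conclusions}
\label{sec:con}

The lower bounds for small sensing radius rest on one observation: the age of a random point, multiplied by the density from which the point is drawn, is at most $x$ with probability at most about $cx$. The two classes of policies differ only in the choice of that density, as Table~\ref{tab} shows.

\begin{table}[h]
\centering
\caption{Optimal system time for fixed $\lambda$ and $r\to0^+$.}
\label{tab}
\begin{tabular}{|c|c|c|}
\hline
 & spatially unbiased & spatially biased\\ \hline
$\psi$ & $1/A$ & $\sqrt\varphi/Z$\\ \hline
$\Topt$ & $A/(4mvr)+O(1)$ & $(1+o(1))\,Z^2/(4mvr)$\\ \hline
\end{tabular}
\end{table}

In the biased class the lower bound has a bounded error, while the upper bound also loses from approximating $\varphi$ on cells. We leave open the true order of the second term for smooth non-uniform densities.

\end{document}
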